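\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\ww}{\bm{w}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\minimize}{minimize}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Optimal Bit Rates for Time-Varying Stochastic Optimization with Locally Known Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network has to track, within distance $\epsilon$, the optimizer of a stochastic convex program with $d$ decision variables and $q$ noise variables. Each node knows only the distribution of its own noise. The distributions are arbitrary, they may change in response to past decisions, and the cost couples them in any Lipschitz way. We determine how many bits this takes per unit of Wasserstein drift. For smooth strongly convex costs of bounded condition number, $(q+\sqrt{qd})/\epsilon$ bits per link suffice, up to logarithmic factors. This is optimal on every connected graph when $q\le d$, and on paths for all $q$ and $d$. The rate $1/\epsilon$ is that of tracking a single moving number, and it persists for nonsmooth convex costs. Attaining it takes both randomization and feedback among the nodes. With $r$ noise variables per node, giving up either one raises the optimal exponent of $1/\epsilon$ from $1$ to exactly $(2r+2)/(r+2)$, which is $4/3$ for scalar noise.
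\end{abstract}

\section{Introduction}

Let $n\ge2$ nodes be linked by a connected undirected graph $\mathcal{G}$. Node $i$ is associated with a random vector $\om_i\in\Omega_i\subset\R^{q_i}$. These vectors are independent, and the law $p_{i,k}$ of $\om_i$ at time $k\in\mathbb{N}$ is revealed to node $i$ alone. At every time, all the nodes need an approximation of the solution $\x_k^*$ of
\begin{equation}\label{prob}
\minimize_{\x\in X}\ F_k(\x):=\int f(\x,\om)\dd p_k(\om),
\end{equation}
where $p_k=p_{1,k}\otimes\dots\otimes p_{n,k}$, the set $X\subset\R^d$ is compact and convex, and $f$ is a commonly known model of the cost. No node can evaluate $F_k$ by itself, and a probability law has in general no finite description.

Simonetto, Kester, and Leus~\cite{SKL} studied this information pattern for local costs that are additive in the $\om_i$. In their utility-based policy, a node transmits its whole density when a local test fires, and the receivers send back whole gradient functions to inform that test. They prove that the gradients stay accurate, and use simulations to argue that the feedback pays for itself. They give no bound on the communication, and leave the encoding of the messages to the application. Two basic questions thus remain: how many bits does it take to follow~\eqref{prob}, and is feedback really needed?

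The closest result that we know of concerns a static problem. Gopalan, Meka, Raghavendra, Singhal, and Wigderson~\cite{GMRSW} showed that two parties can estimate a scalar expectation under the product of their private laws by exchanging $O(1/\epsilon)$ samples, instead of $O(1/\epsilon^2)$, and then debiasing. They also proved that this is optimal and requires interaction. Restarting their protocol whenever the laws have moved by $\epsilon$ costs about $q/\epsilon^2$ bits per unit of drift, where $q=\sum_iq_i$. Their improved protocol for Lipschitz functions of two scalars gives $\epsilon^{-3/2}$ in the same way.

Other related work measures different things. Distributed monitoring~\cite{CMY,HYZ} mainly tracks functions of a \emph{sum} of local data, whereas~\eqref{prob} depends on a \emph{product} of local laws. The communication complexity of convex optimization, initiated in~\cite{TL}, likewise concerns sums of privately known costs. Optimization under drifting or decision-dependent distributions~\cite{CDH,PZMH} is usually analyzed for a learner that can sample the joint law, and counts samples or iterations.

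\textbf{Contributions.} Our first contribution is a policy that tracks~\eqref{prob} with about $(q+\sqrt{qd})/\epsilon$ bits per link and per unit of Wasserstein drift (Theorem~\ref{upper}). It needs no separability, no densities, and no parametric model of the laws. It remains correct when the laws react to past decisions, an extension of the kind asked for in the conclusions of~\cite{SKL}. The rate $1/\epsilon$ holds even without smoothness and strong convexity (Theorem~\ref{convex}).

Our second contribution is a set of matching converses. Theorem~\ref{lower} shows that the dependence on $\epsilon$, $q$, and $d$ is optimal up to logarithms. Theorem~\ref{restricted} finds the optimal exponent for policies that never fail, and for policies that use no feedback. In both cases it is $(2r+2)/(r+2)$ when every $q_i$ equals $r$. Feedback therefore saves a power of $1/\epsilon$, but only if it is combined with randomization.

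Several tools are borrowed. The debiased estimator is that of~\cite{GMRSW}, written for $n$ nodes. Estimating increments on dyadic scales with fresh randomness follows the difference estimators of Woodruff and Zhou~\cite{WZ}, and is related to~\cite{DNPR,Giles}. To combine the two, we write an increment of Wasserstein size $\tau$ as the mean of a function of size $O(\tau)$ under a \emph{product} of locally known laws. Our deterministic policy uses Maurey's sampling argument~\cite{Pisier}, derandomized with an exponential potential~\cite{Spencer}. A static deterministic one-way protocol based on multiplicative weights appears in~\cite{GMRSW}.

\textbf{Organization.} Section~\ref{sec:as} fixes the model and states two problems. Section~\ref{sec:p1} gives the policies, and Section~\ref{sec:p2} the limits on all policies. Section~\ref{sec:proofs} contains the proofs.

\textbf{Notation.} The norm on $\R^d$ is Euclidean, $\bm{e}_1$ is the first unit vector, and $\mathsf{P}_X$ is the projection onto $X$. The Wasserstein distance $W_1(P,P')$ is the least value of $\E\|\om-\om'\|$ over couplings of $P$ and $P'$; it is a norm of $P-P'$. For product laws we put $W(P,P')=\sum_iW_1(P_i,P_i')$. The \emph{drift} up to time $K$ is
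\[
V_K=\sum_{k=1}^K W(p_k,p_{k-1}).
\]
Accuracies $\epsilon,\eta$ and failure probabilities $\delta$ are at most $1/2$. The symbol $\tO$ hides an absolute constant times a fixed power of $\log(nqd\kappa(2+V_K)/(\epsilon\delta))$, or of the same expression in the parameters of the statement at hand. We write $c$ for positive absolute constants.

\section{Assumptions and Problem Statement}\label{sec:as}

\begin{assumption}[Stochastic variables]\label{as1}
Each $\Omega_i$ is the closed unit ball of some norm on $\R^{q_i}$, with $q_i\ge0$ and $q\ge1$. The law $p_{i,0}$ is the point mass at the origin. For $k\ge1$, the $p_{i,k}$ are arbitrary Borel laws. They may depend on everything that happened before time $k$, including messages, decisions, and coin tosses.
\end{assumption}

\begin{assumption}[Cost]\label{as2}
For every $\om$, the function $f(\cdot,\om)$ is differentiable and $1$-strongly convex on $X$. For some $\kappa\ge1$,
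\[
\|\nabla_{\x} f(\x,\om)-\nabla_{\x} f(\x',\om')\|\le\kappa\|\x-\x'\|+\rho(\om,\om'),
\]
where $\rho(\om,\om')=\sum_i\|\om_i-\om_i'\|$.
\end{assumption}

\begin{assumption}[Communication]\label{as3}
Each time step consists of finitely many rounds, in which neighbors may exchange messages reliably. A message is a self-delimiting binary string that includes its sender, its receiver, and its round number. All of its bits are counted. The decision $\y_{i,k}$ is a measurable function of the laws, coins, and messages that node $i$ has seen. Local computation is free.
\end{assumption}

The unit constants in Assumption~\ref{as2} are obtained by rescaling $\x$ and $f$, and $\kappa$ is the condition number. Private data such as measurements or reference points are covered by making them coordinates of $\om_i$ on which $p_{i,k}$ is a point mass. Non-separable costs arise readily: the least-squares example of~\cite{SKL} already contains products of the noises of different nodes. The headers in Assumption~\ref{as3} prevent information from being carried for free by timing. Unlike~\cite{SKL}, we do not limit the number of rounds in a step, since our subject is the number of bits.

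Let $G(P,\x)=\int\nabla_{\x} f(\x,\om)\dd P(\om)$. Coupling the laws node by node gives
\begin{equation}\label{lip}
\|G(P,\x)-G(P',\x')\|\le W(P,P')+\kappa\|\x-\x'\|.
\end{equation}
By the first-order optimality conditions, the minimizers over $X$ of two $1$-strongly convex functions differ by at most the uniform distance between their gradients. In particular,
\begin{equation}\label{move}
\|\x_k^*-\x_{k-1}^*\|\le W(p_k,p_{k-1}).
\end{equation}

Following a single number that travels a distance $V_K$ already takes order $V_K/\epsilon$ bits. This sets the target.

\begin{problem}\label{p1}
Keep $\|\y_{i,k}-\x_k^*\|\le\epsilon$ for all $i$ and $k$, with high probability, using a number of bits essentially proportional to $V_K/\epsilon$.
\end{problem}

For the converses we ask less of a policy. We allow it shared coins, and call it \emph{accurate} if $\Pr[\|\y_{i,k}-\x_k^*\|>\epsilon]\le1/10$ for each $i$, each $k$, and each sequence of laws fixed in advance. It is \emph{sure} if this probability is zero, as it is for any correct deterministic policy. It is \emph{feedback-free} if each node composes its messages from its own laws and the coins alone, and these messages are merely relayed to the other nodes.

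\begin{problem}\label{p2}
Find the least number of bits needed by accurate policies, by sure policies, and by accurate feedback-free policies.
\end{problem}

\section{Proposed Approach for Problem~\ref{p1}}\label{sec:p1}

All messages travel on a fixed rooted spanning tree. To \emph{broadcast} a string is to send it once over each link of the tree.

The nodes never try to learn one another's laws. They maintain a common estimate of the gradient, by estimating its increments between checkpoints that are evenly spaced in drift. For an increment, each node broadcasts a few samples of how its probability mass has moved. Having seen the samples of the others, it computes how much the estimate would change if its own samples were replaced by its exact law. This vector plays the role of the utility of the information that it has not sent, and the network adds these vectors up. Lemma~\ref{increment} shows that an increment of size $\tau$ can be estimated within $\tau/u$ at a cost linear in $u$. Consequently, all dyadic scales cost about the same per unit of drift.

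Algorithm~\ref{alg1} answers gradient queries at commonly known points of $X$. There may be several queries in a time step, and they may depend on earlier answers. Algorithm~\ref{alg2} uses it in a projected gradient method with a dead zone.

\begin{algorithm}
\caption{Common gradient with accuracy $\eta$}\label{alg1}
\small
Put $h=\eta/4$, $t=0$, $S'=0$, $(P_0,\z_0)=(p_0,\x_0^*)$, and $\hat G_0=G(P_0,\z_0)$. At the start of time step $k$, node $i$ updates $s_i=\sum_{k'\le k}W_1(p_{i,k'},p_{i,k'-1})$ and broadcasts one tick for each unit increase of $\lfloor qs_i/h\rfloor$. On a query $\vv$:
\begin{enumerate}
\item Let $S$ be $h/q$ times the total number of ticks, plus $\kappa$ times the length of the polygonal path from $\x_0^*$ through all queries so far.
\item If $S-S'<h$, return $\hat G_t$.
\item Otherwise divide the segment from $(P_t,\z_t)$ to $(p_k,\vv)$ into $\lceil(S-S')/h\rceil+1$ equal parts, each node mixing its own two laws. For each new endpoint in turn:
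\begin{enumerate}
\item increase $t$ by one, call the endpoint $(P_t,\z_t)$, and let $2^j$ be the largest power of two dividing $t$;
\item compute an estimate $\hat D_t$ of $G(P_t,\z_t)-G(P_{t-2^j},\z_{t-2^j})$ by Lemma~\ref{increment}, with fresh coins, $\tau=2^jh$, $u=2^j(j+1)^2$, and failure probability $\delta/(2t^2)$;
\item put $\hat G_t=\hat G_{t-2^j}+\hat D_t$.
\end{enumerate}
\item Put $S'=S$ and return $\hat G_t$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}
\caption{Tracking with accuracy $\epsilon$}\label{alg2}
\small
Put $\y=\x_0^*$ and $\eta=\epsilon/(7\sqrt\kappa)$. At each time $k\ge1$:
\begin{enumerate}
\item Query Algorithm~\ref{alg1} at $\y$, obtain $\hat G$, and put $\y^+=\mathsf{P}_X[\y-\hat G/(2\kappa)]$.
\item If $\kappa\|\y^+-\y\|^2>2\eta^2$, put $\y=\y^+$ and return to step 1.
\item Otherwise every node outputs $\y_{i,k}=\y$.
\end{enumerate}
\end{algorithm}

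\begin{theorem}\label{upper}
Let Assumptions~\ref{as1}--\ref{as3} hold.

(a) With probability at least $1-\delta$, every answer of Algorithm~\ref{alg1} is within $\eta$ of the current gradient $\nabla F_k(\vv)$. At every moment, each link has carried $\tO((q+\sqrt{qd})U/\eta)$ bits, where $U$ is the drift so far plus $\kappa$ times the length of the query path.

(b) With probability at least $1-\delta$, Algorithm~\ref{alg2} satisfies, for all $i$ and $K$ simultaneously, $\|\y_{i,K}-\x_K^*\|\le\epsilon$, and the number of bits carried by each link of the tree up to time $K$ is
\[
\tO\Big(\kappa^2\,\big(q+\sqrt{qd}\big)\,\frac{V_K}{\epsilon}\Big).
\]
\end{theorem}

Neither the drift nor the horizon has to be known. The number of time steps does not enter the bound, and $n$ enters only through $q$ and the logarithm.

\begin{remark}
Commonly known closed convex constraint sets $X_k\subseteq X$ are handled by projecting onto $X_k$ in step 1 and outputting $\mathsf{P}_{X_k}[\y]$. The same proof gives (b) with $V_K+\sum_{k\le K}\|\x_k^*-\x_{k-1}^*\|$ in place of $V_K$.
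\end{remark}

Smoothness and strong convexity can be dropped if accuracy is measured in cost and a larger power of $d$ is accepted.

\begin{theorem}\label{convex}
Let Assumptions~\ref{as1} and~\ref{as3} hold, and let $X$ lie between the centered balls of radii $1/\sqrt d$ and $1$. Let $f$ be convex and $1$-Lipschitz in $\x$, and $1$-Lipschitz in $\om$ for $\rho$. There is a policy that sends $\tO((qd^2+d^{6.5})V_K/\epsilon)$ bits per link up to any time $K$ and, with probability at least $1-\delta$, satisfies $F_k(\y_{i,k})\le\min_XF_k+\epsilon$ for all $i$ and $k$.
\end{theorem}

\section{Proposed Approach for Problem~\ref{p2}}\label{sec:p2}

Fix a drift budget $V\ge4$. We say that a cost \emph{forces} $B$ bits on a class of policies if, for each policy in the class, there is a finite sequence of laws, fixed in advance and of drift at most $V$, on which the policy sends at least $B$ bits in total with probability at least $1/2$.

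\begin{theorem}\label{lower}
Let $\mathcal{G}$ be any connected graph, $q,d\ge1$, and $\epsilon\le d^{-3/2}/80$. For each of the quantities
\[
\text{(a)}\ \ c\,(n-1)\sqrt{d\min\{q,d\}}\,\frac V\epsilon,
\qquad
\text{(b)}\ \ c\diam(\mathcal{G})\,q\,\frac V\epsilon,
\]
there are dimensions $q_i$ with sum $q$, and a cost satisfying Assumption~\ref{as2} with $\kappa=1$, that force this many bits on accurate policies.
\end{theorem}

For bounded $\kappa$, Theorem~\ref{upper} is thus optimal up to logarithms on every graph if $q\le d$, and for all $q,d$ on graphs whose diameter is proportional to $n$.

The hard instances explain the two terms. In (a), one node knows the optimizer and only has to announce it. In (b), all the laws are point masses. So, in the worst case, tracking under arbitrary private distributions is no more expensive than the harder of these two much simpler tasks.

The next result shows that the two distinctive features of Algorithm~\ref{alg1} are both necessary.

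\begin{theorem}\label{restricted}
Let $q_i=r\ge1$ for all $i$, and put
\[
\beta_r=\frac{2r+2}{r+2}.
\]

(a) For any $\mathcal{G}$ and $d$, and all $\epsilon$ below an absolute constant, some cost satisfying Assumption~\ref{as2} with $\kappa=1$ forces $cV\epsilon^{-\beta_r}$ bits on sure policies, and also on accurate feedback-free policies.

(b) Under Assumptions~\ref{as1}--\ref{as3}, a deterministic feedback-free policy keeps $\|\y_{i,k}-\x_k^*\|\le\epsilon$ at all times and sends at most $C(1+V_K)\epsilon^{-\beta_r}\log^2(1/\epsilon)$ bits up to time $K$. The constant $C$ depends only on $n$, $d$, $r$, $\kappa$, and the diameter of $X$.
\end{theorem}

The exponent $\beta_r$ increases from $4/3$ towards $2$, while the unrestricted exponent is $1$ for every $r$. Randomization without feedback, and feedback without a chance of failure, give the same exponent as having neither.

\section{Proofs}\label{sec:proofs}

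\subsection{Setting Up the Analysis}

We use two standard volume estimates, valid for any norm on $\R^r$. For $\xi\le1$, a subset of the unit ball has a $\xi$-net of at most $(3/\xi)^r$ points. A ball of radius $R$ contains at least $(R/\xi)^r$ points at mutual distance at least $\xi$.

The first lemma is the debiasing step of~\cite{GMRSW} for $n$ nodes. Let $\mu=\bigotimes_i\mu_i$, let $\phi$ be an $\R^d$-valued function with $\|\phi\|\le\tau$, and let $\hat\mu_i$ be the empirical law of $N$ samples from $\mu_i$, all samples being independent. Put $\hat\mu=\bigotimes_i\hat\mu_i$, and let $\hat\mu^{(i)}$ be $\hat\mu$ with its $i$th factor replaced by $\mu_i$. Define
\begin{equation}\label{debias}
\bm{c}_i=\int\phi\dd(\hat\mu^{(i)}-\hat\mu),\qquad
\hat\phi=\int\phi\dd\hat\mu+\sum_i\bm{c}_i .
\end{equation}

\begin{lemma}\label{variance}
If $N\ge4$, then $\E\|\hat\phi-\int\phi\dd\mu\|^2\le\tau^2/N^2$.
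\end{lemma}

\begin{proof}
Take the Hoeffding decomposition $\phi=\sum_I\phi_I$ over subsets $I$ of the nodes~\cite{ES}. The function $\phi_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Moreover, $\phi_\emptyset=\int\phi\dd\mu$ and $\sum_I\E\|\phi_I\|^2\le\tau^2$.

The vector $A_I=\int\phi_I\dd\hat\mu$ is the average of $N^{|I|}$ terms, one for each choice of a sample at every node of $I$. Two different terms, from the same or different sets, are orthogonal, because one of them involves a sample that the other does not. Hence the $A_I$ are orthogonal, and $\E\|A_I\|^2=N^{-|I|}\E\|\phi_I\|^2$.

Replacing $\hat\mu_i$ by $\mu_i$ annihilates the $A_I$ with $i\in I$ and preserves the others. So $\bm{c}_i=-\sum_{I\ni i}A_I$, and
\[
\hat\phi-\phi_\emptyset=\sum_{|I|\ge2}(1-|I|)A_I .
\]
Finally, $(m-1)^2N^{-m}\le N^{-2}$ for $m\ge2$ and $N\ge4$.
\end{proof}

\begin{lemma}\label{increment}
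Let $\tau>0$, $u\ge1$, and functions $g,g':\prod_i\Omega_i\to\R^d$ be commonly known. Suppose that $g,g'$ are $1$-Lipschitz for $\rho$ and $\sup\|g-g'\|\le\tau$. Let node $i$ know $P_i$ and $P_i'$, where $W(P,P')\le\tau$. In $O(n)$ rounds and with $\tO((q+\sqrt{qd})u)$ bits per link, the nodes can agree on a vector that, with probability at least $1-\delta$, is within $\tau/u$ of
\[
D=\int g'\dd P'-\int g\dd P .
\]
Here $\tO$ hides logarithms of $n,q,d,u,1/\delta$, $1+1/\tau$, and the round number.
\end{lemma}

\begin{proof}
\emph{Rounding.} Let $\xi=\min\{1,\tau/(16qu)\}$. Each node pushes its two laws onto a fixed $\xi$-net of $\Omega_i$. At most $q$ nodes have $q_i>0$. Thus $D$ changes by at most $2q\xi\le\tau/(8u)$, and the rounded laws are within $2\tau$ in $W$. We work with the rounded laws from now on.

\emph{Product form.} Node $i$ chooses an optimal coupling $\gamma_i$ of $P_i$ and $P_i'$, and tilts it:
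\[
w_i=1+\frac{\|\om_i-\om_i'\|}{\tau},\quad Z_i=\int w_i\dd\gamma_i,\quad \mu_i=\frac{w_i\gamma_i}{Z_i}.
\]
Since $Z_i=1+W_1(P_i,P_i')/\tau$, we have $Z:=\prod_iZ_i\le e^2$. Furthermore,
\[
D=Z\int\phi\dd\mu,\qquad
\phi(\om,\om')=\frac{g'(\om')-g(\om)}{\prod_iw_i(\om_i,\om_i')}.
\]
The numerator has norm at most $\tau+\rho(\om,\om')$, and the denominator is at least $1+\rho(\om,\om')/\tau$. Hence $\|\phi\|\le\tau$. The function $\phi$ is known to all, and $\mu_i$ is known to node $i$.

The nodes broadcast the numbers $\ln Z_i$, rounded down to multiples of $1/(64qu)$. This yields $\hat Z\le e^2$ with $|\hat Z-Z|\le1/(8u)$. It now suffices to estimate $\int\phi\dd\mu$ within $\theta=\tau/(12u)$ and multiply by $\hat Z$, because $1/8+1/8+e^2/12<1$.

\emph{One trial.} Broadcasting one sample from every $\mu_i$ costs $\tO(q)$ bits per link. If $u<\sqrt{d/q}$, the nodes broadcast $\lceil(144u)^2\rceil$ joint samples and average $\phi$ over them. The cost is $\tO(qu^2)=\tO(\sqrt{qd}\,u)$.

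Otherwise they broadcast $N=\lceil144u\rceil$ samples each and use~\eqref{debias}. Node $i$ can compute $\bm{c}_i$, which has norm at most $2\tau$ and vanishes if $q_i=0$. It rounds the coordinates to multiples of $\theta/(6q\sqrt d)$. The rounded vectors are summed exactly along the tree, and the sum is broadcast. This rounding contributes an error of at most $\theta/6$. The cost is $\tO(qu+d)$, and $d\le\sqrt{qd}\,u$.

In both cases the root mean square error before rounding is at most $\theta/12$. By Chebyshev's inequality, a trial is within $\theta/3$ of $\int\phi\dd\mu$ with probability at least $3/4$.

\emph{Amplification.} Run $\lceil8\ln(1/\delta)\rceil$ independent trials in parallel. By Hoeffding's inequality, with probability at least $1-\delta$ more than half are within $\theta/3$ of the target. Select the first trial that is within $2\theta/3$ of more than half of the trials, or the first trial if there is none. On the event above such a trial exists, and it is within $\theta$ of the target.
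\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

\begin{proof}[Part (a)]
Measure the distance between pairs $(P,\x)$ by the right side of~\eqref{lip}. At most $q$ nodes drift, and each has less than $h/q$ of unreported drift. So $S\le U\le S+h$ at every query, and the current pair is within $S-S'+h$ of the last checkpoint.

Consequently, consecutive checkpoints are within $h$ of each other, and each call of Lemma~\ref{increment} meets its hypotheses. When step 2 returns, the current pair is within $2h$ of checkpoint $t$. When step 4 returns, it equals checkpoint $t$.

The inputs of call $t$ are determined before its coins are tossed. Whatever the past, it therefore fails with conditional probability at most $\delta/(2t^2)$. With probability at least $1-\delta$, no call ever fails. Unfolding the recursion writes $\hat G_t-\hat G_0$ as a sum of increments with distinct values of $j$, one for each nonzero binary digit of $t$. Hence
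\[
\|\hat G_t-G(P_t,\z_t)\|\le\sum_{j\ge0}\frac{h}{(j+1)^2}<2h .
\]
By~\eqref{lip}, every answer has error at most $4h=\eta$.

Step 3 creates at most $3(S-S')/h$ checkpoints, so their total number $T$ is at most $3U/h$. At most $T/2^j$ of them have a given $j$. The values of $u$ over all calls thus sum to at most
\[
\sum_{0\le j\le\log_2T}\frac{T}{2^j}\,2^j(j+1)^2\le T(1+\log_2T)^3 .
\]
There are at most $qU/h$ ticks, and round numbers are $O(n(1+T))$. Lemma~\ref{increment} gives the bit count.
\end{proof}

\begin{proof}[Part (b)]
Assume that all answers are accurate. In one pass through step 1 at time $k$, put $a=\|\y-\x_k^*\|$, $a_+=\|\y^+-\x_k^*\|$, and $s=\|\y^+-\y\|$. The projection inequality gives
\[
\hat G^\tr(\y^+-\x_k^*)\le\kappa(a^2-a_+^2-s^2).
\]
Strong convexity and smoothness give
\begin{align*}
\tfrac12a_+^2&\le F_k(\y^+)-F_k(\x_k^*)\\
&\le\nabla F_k(\y)^\tr(\y^+-\x_k^*)+\tfrac\kappa2s^2-\tfrac12a^2 .
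\end{align*}
Replacing $\nabla F_k(\y)$ by $\hat G$ costs at most $\eta a_+\le(\eta^2+a_+^2)/2$. Therefore
\begin{equation}\label{descent}
a^2+\kappa s^2-\eta^2\le2\kappa(a^2-a_+^2)\le4\kappa a(a-a_+).
\end{equation}

If the loop stops, then $a-a_+\le s\le\eta\sqrt{2/\kappa}$. So $a^2\le\eta^2+4\sqrt{2\kappa}\,\eta a$, which implies $a\le(1+4\sqrt{2\kappa})\eta\le\epsilon$.

If it continues, the left side of~\eqref{descent} exceeds $a^2+\kappa s^2/2\ge\sqrt{2\kappa}\,as$. Then $a>0$ and $a-a_+\ge s/\sqrt{8\kappa}$. As $s$ is bounded below, the loop terminates.

The distance from $\y$ to the optimizer is zero initially. It increases only when the optimizer moves, by at most $V_K$ in total, by~\eqref{move}. The query path therefore has length at most $\sqrt{8\kappa}\,V_K$. Thus $U\le4\kappa^{3/2}V_K$ and $U/\eta\le28\kappa^2V_K/\epsilon$, and part (a) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{convex}}

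We use the following result of Belloni, Liang, Narayanan, and Rakhlin~\cite[Corollary~1]{BLNR}. Let $X$ be as in the theorem, let $F$ be convex and $1$-Lipschitz, and let $\tilde F$ satisfy $|\tilde F-F|\le\alpha/d$ on $X$. Then a randomized method finds a point of expected suboptimality $O(\alpha)$ for $F$, using $d^{4.5}\operatorname{polylog}(d/\alpha)$ evaluations of $\tilde F$.

\begin{proof}
Let $\eta=c\epsilon/d$, and let $\mathcal{N}\subset X$ be an $\eta$-net with $\log|\mathcal{N}|=\tO(d)$. For each $\x\in\mathcal{N}$, consider Algorithm~\ref{alg1} with the fixed scalar integrand $f(\x,\cdot)$ in place of the gradient. It is queried once per time step, has no query-path term, and has failure probability $\delta/(2|\mathcal{N}|)$. Call its answer $\hat F_k(\x)$.

The ticks, the checkpoints, and the laws $\mu_i$ in Lemma~\ref{increment} do not depend on $\x$. All these copies can therefore use the same samples. By the proof of Theorem~\ref{upper}(a) and a union bound, with probability at least $1-\delta/2$ we have $|\hat F_k(\x)-F_k(\x)|\le\eta$ for all $k$ and all $\x\in\mathcal{N}$.

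The nodes broadcast only the ticks, the samples, and the rounded $\ln Z_i$. There are $\tO(d)$ trials per call, so this costs $\tO(qdV_K/\eta)$ bits per link. They store the $\mu_i$ and send the corrections $\bm{c}_i$ only on demand. The root can then obtain any one value $\hat F_k(\x)$ with $\tO(d)$ bits per link: it broadcasts $\x$ and collects the scalar corrections for the logarithmically many increments involved.

Whenever a step creates new checkpoints, the last being $T$, the root applies the cited method to $\hat F_k$ evaluated at the nearest net point. This function is within $2\eta$ of $F_k$. By Markov's inequality, one run has suboptimality $O(d\eta)$ with probability at least $1/2$. The root makes $\lceil\log_2(4T^2/\delta)\rceil$ runs, rounds their outputs to $\mathcal{N}$, and broadcasts the one with the least $\hat F_k$.

Except with total probability $\delta/2$, all the broadcast points have suboptimality $O(d\eta)$. Until the next update the drift is at most $\eta/2$, which adds at most $\eta$. Before the first update the nodes use a minimizer of $F_0$. A small enough $c$ gives accuracy $\epsilon$. There are $O(V_K/\eta)$ updates, each costing $\tO(d^{5.5})$ bits per link.
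\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

In all the lower bounds, $X$ is the unit ball and
\[
f(\x,\om)=\tfrac12\|\x\|^2-\x^\tr\psi(\om),
\]
where $\psi$ is $1$-Lipschitz for $\rho$ and $\|\psi\|\le1$. Then $\kappa=1$ and $\x_k^*=\int\psi\dd p_k$. At most two nodes, labeled $1$ and $2$, ever change their laws.

\begin{lemma}\label{gadget}
Let $1\le b\le r$, $M\ge1$, and $0<s\le M^{-1/r}/20$. The unit ball of any norm on $\R^r$ contains points $\bm{a}(j,w)$, for $1\le j\le M$ and $w\in\{\pm1\}^b$, at mutual distance at least $2s$, such that points with the same $j$ are within $8s$. Any assignment of vectors of norm at most $s$ to such points at node $1$, or to pairs of such points at nodes $1$ and $2$, extends to an admissible $\psi$.
\end{lemma}

\begin{proof}
Choose $M$ centers at mutual distance at least $10s$ in the ball of radius $1/2$. Within $4s$ of each center choose $2^b$ points at mutual distance at least $2s$. The volume estimate allows both choices.

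The tents $\chi_{\bm a}=\max\{0,1-\|\cdot-\bm a\|/s\}$ are positive on disjoint sets. Multiply each assigned vector by its tent, or by the product of its two tents, and add. On a segment along which only one $\om_i$ varies, the result is continuous and piecewise $1$-Lipschitz. It is therefore $1$-Lipschitz for $\rho$, and its norm is at most $s$.
\end{proof}

Given $l$, call a group of messages \emph{short} if its concatenation has fewer than $l$ bits. By Assumption~\ref{as3}, the concatenation determines the messages and their timing. A short group thus has fewer than $2^l$ possible values, silence included.

\begin{lemma}\label{sum}
Let $s\le1/20$. Take a random sequence of laws, independent of the coins, with drift at most $2$ in the first step and at most $16s$ in each later step. Suppose that the messages of every step contain $E$ disjoint groups, each short with probability at most $1/4$. Then on some fixed sequence of drift at most $V$, the policy sends at least $ElV/(128s)$ bits with probability at least $1/2$.
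\end{lemma}

\begin{proof}
Run $K=\lfloor(V-2)/(16s)\rfloor\ge V/(64s)$ steps. By Markov's inequality, with probability at least $1/2$ at most half of the $EK$ groups are short. Now average over the sequence.
\end{proof}

Below, the random inputs are drawn independently at each step. When analyzing a step we condition on all the coins and all the earlier inputs, and average over them at the end.

\begin{proof}[Part (a)]
Put $q_1=q$. The groups are the messages received by each of the $n-1$ other nodes.

First let $d\ge20$. Put $b=\min\{q,d\}$, $M=\lfloor d/b\rfloor$, $J=Mb\ge d/2$, and $s=4\epsilon\sqrt M$. Then $s\le1/(20d)$, so Lemma~\ref{gadget} applies. Assign to $\bm a(j,w)$ the vector $sw/\sqrt b$, placed in the $j$th block of $b$ coordinates. Draw $\uu=(u_1,\dots,u_M)\in(\{\pm1\}^b)^M$ uniformly, and give node $1$ the uniform law on the points $\bm a(j,u_j)$. The first $J$ coordinates of the optimizer are $s\uu/(M\sqrt b)$.

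A vector within $\epsilon$ of the optimizer has the wrong sign in at most $\epsilon^2M^2b/s^2=J/16$ of these coordinates. By Hoeffding's inequality, a fixed vector has this property with probability at most $e^{-2(7/16)^2J}\le2^{-J/2}$. The decision of a node $i\ne1$ is determined by its group. For $l=\lfloor J/2\rfloor-3$, that group is therefore short with probability at most $1/10+2^{l-J/2}\le1/4$. Since $l/s\ge c\sqrt{bd}/\epsilon$, Lemma~\ref{sum} gives the claim.

If $d<20$, take $\psi=\|\om_1\|\bm e_1$, and a point mass whose norm is uniform on $\{3\epsilon,6\epsilon,\dots,30\epsilon\}$. A fixed decision is correct for at most one of the ten values. So a group is empty with probability at most $1/5$. Apply Lemma~\ref{sum} with $l=1$ and $s=2\epsilon$.
\end{proof}

\begin{proof}[Part (b)]
For $q<40$ this follows from (a). Otherwise place nodes $1$ and $2$ at distance $\diam(\mathcal G)$, and give them dimensions $\lceil q/2\rceil$ and $b=\lfloor q/2\rfloor$. Use Lemma~\ref{gadget} with $M=1$ and $s=2\epsilon$. Assign $sH_{ww'}\bm e_1$ to the pair $(\bm a(1,w),\bm a(1,w'))$, where $H$ is a Hadamard matrix of order $2^b$. The two laws are point masses with independent uniform labels $w,w'$.

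The links between consecutive distance layers around node $1$ form $\diam(\mathcal G)$ disjoint cuts that separate the two nodes. The messages across each cut form a group. By induction on the rounds, the input pairs that produce a given value of a group form a rectangle, that is, a product set. This remains true if we also fix the sign of the first coordinate of the decision of node $2$. That sign equals $H_{ww'}$ whenever the decision is correct.

Since $\|H\|=2^{b/2}$, the entries of $H$ in any rectangle sum to at most $2^{3b/2}$ in absolute value; this is Lindsey's lemma~\cite{CG}. Within each rectangle, the probabilities of a right and of a wrong sign thus differ by at most $2^{-b/2}$. For $l=\lfloor b/2\rfloor-6$, a group is short with probability at most $2/10+2^{l+1-b/2}\le1/4$. Apply Lemma~\ref{sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{restricted}}

\begin{proof}[Part (a)]
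Let $M$ be the largest power of two with $400\epsilon M^{1/2+1/r}\le1$. For small $\epsilon$ we have $M\ge32$. Put $s=20\epsilon\sqrt M\le M^{-1/r}/20$. Then
\[
\frac Ms=\frac{\sqrt M}{20\epsilon}\ge c\,\epsilon^{-1-r/(r+2)}=c\,\epsilon^{-\beta_r}.
\]
By Lemma~\ref{sum}, it suffices to find in each step one group that is short with probability at most $1/4$, for some $l\ge cM$.

Use Lemma~\ref{gadget} with $b=1$ at nodes $1$ and $2$. Let $H$ be a Hadamard matrix of order $M$, and assign $s\,ww'H_{jj'}\bm e_1$ to the pair $(\bm a(j,w),\bm a(j',w'))$. For $\uu\in[-1,1]^M$, let $Q_{\uu}$ give mass $(1\pm u_j)/(2M)$ to $\bm a(j,\pm1)$. Any two such laws are within $8s$ in $W_1$. We shall use that the Euclidean unit ball of $\R^m$ has volume at most $(2\pi e/m)^{m/2}$.

\emph{Sure policies.} Give the two nodes the laws $Q_{\uu}$ and $Q_{\ww}$, with $\uu,\ww$ independent and uniform in the cube. The optimizer is $s(\uu^\tr H\ww)\bm e_1/M^2$. By Fubini's theorem, for almost every choice of the coins and the past, node $1$ is correct for almost every $(\uu,\ww)$.

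The group consists of the messages on the links of node $1$. Let $A\times B$ be the rectangle of one of its values, and suppose that it has positive volume. On it, the decision of node $1$ depends on $\uu$ only. Hence
\[
|\uu^\tr H(\ww-\ww')|\le2\epsilon M^2/s=M^{3/2}/10
\]
for almost all $\uu\in A$ and $\ww,\ww'\in B$. By continuity this holds everywhere on the supports $\bar A,\bar B$ of Lebesgue measure restricted to $A,B$.

Let $L$ be the convex hull of $\bar A\cup(-\bar A)$, let $L^\circ$ be its polar body, and fix $\ww'\in\bar B$. We have shown that
\[
H(\bar B-\ww')\subseteq(M^{3/2}/10)L^\circ .
\]
The Blaschke--Santal\'o inequality~\cite{Schneider} states that, for a symmetric convex body, $\vol(L)\vol(L^\circ)$ is at most the squared volume of the Euclidean unit ball. Since $|\det H|=M^{M/2}$,
\[
\frac{\vol(A)\vol(B)}{4^M}\le\Big(\frac M{40}\Big)^M\Big(\frac{2\pi e}{M}\Big)^M\le2^{-M}.
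\]
So every value of the group has probability at most $2^{-M}$, and $l=M-2$ works.

\emph{Feedback-free policies.} Node $1$ receives a fresh $Q_{\uu}$ at each step, as before. Consider $M$ executions with the same coins and the same inputs at node $1$. In execution $j$, node $2$ holds the point mass at $\bm a(j,+1)$ at all times $k\ge1$. The optimizer is then $20\epsilon z_j\bm e_1$, where $\z=H^\tr\uu/\sqrt M$. The map $\uu\mapsto\z$ is orthogonal, so it preserves volume and $\|\z\|\le\sqrt M$.

The group consists of the messages that node $1$ composes. It is the same in all the executions. Given the coins and the past, it determines the decision of node $2$ in each of them. Let $20\epsilon\hat z_j$ be the first coordinate of that decision in execution $j$. By accuracy and Markov's inequality, with probability at least $4/5$ we have $|\hat z_j-z_j|\le1/20$ for at least $M/2$ indices $j$.

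For a fixed $\hat\z$ and a fixed set of $M/2$ indices, the vectors $\z$ that satisfy these inequalities and $\|\z\|\le\sqrt M$ have volume at most $10^{-M/2}(4\pi e)^{M/4}\le2^{-M/3}$. There are at most $2^M$ index sets, and the cube has volume $2^M$. So a fixed $\hat\z$ succeeds with probability at most $2^{-M/3}$. For $l=\lfloor M/3\rfloor-5$, the group is short with probability at most $1/5+1/32\le1/4$. Apply Lemma~\ref{sum} to any one of the executions.
\end{proof}

\begin{proof}[Part (b)]
Implied constants here have the same dependence as $C$. Put $\sigma=\epsilon/(28n\sqrt d)$ and $s=\epsilon^{2/(r+2)}$.

\emph{Tests.} The tests of node $i$ are the functions of $\om_i$ obtained from a coordinate of $\pm\nabla_{\x}f$ by fixing $\x$ and all the other noise vectors. They are $1$-Lipschitz. Taking nets of the fixed arguments gives a finite family $\mathcal T$ of tests, closed under negation, that approximates every test uniformly within $\sigma$ and has $\ell:=1+\ln|\mathcal T|=O(\log(1/\epsilon))$.

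We show below that node $i$ can keep everyone informed of $\int g\dd p_{i,k}$ within $13\sigma$, for all $g\in\mathcal T$. Given this, the nodes select by a common rule a law $\tilde p_i$ that matches the announced values within $13\sigma$. One exists, since $p_{i,k}$ qualifies. Every test then has integrals under $\tilde p_i$ and $p_{i,k}$ that differ by at most $28\sigma$. Exchanging the laws one node at a time gives
\[
\sup_{\x\in X}\|G(\tilde p,\x)-G(p_k,\x)\|\le28n\sqrt d\,\sigma=\epsilon .
\]
The nodes output the optimizer for $\tilde p$, which is within $\epsilon$ of $\x_k^*$.

\emph{Blocks.} Put $\theta=\sigma^2/(s\ell)\le\sigma$ and $T=\lceil s/\theta\rceil\le2s/\theta$. Node $i$ joins its successive laws by segments, and marks the resulting path at every multiple of $\theta$ in $W_1$-length, starting at zero. It processes the marks as they are reached, in blocks of $T$.

At the first mark of a block it broadcasts a law that is within $2s$ of the law at that mark. Rounding to an $s$-net and then rounding the masses does this with $O(s^{-r}\log(1/\epsilon))$ bits. The segment from the broadcast law to the marked law is divided into $2T$ equal moves. Together with the rest of the block, this gives a chain of at most $3T$ moves, each of length at most $\theta$, starting from a commonly known law. Push all the laws of the chain onto a fixed $\theta$-net. The moves now have length at most $3\theta$.

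\emph{Encoding a move.} For a move from $Q$ to $Q'$, take an optimal coupling $\gamma$. Consider a random symbol that equals a pair $(\bm a,\bm a')$ of distinct net points with probability $\gamma(\bm a,\bm a')\|\bm a-\bm a'\|/(3\theta)$, and is blank otherwise. A pair instructs the receivers to add
\[
3\theta\,\frac{g(\bm a')-g(\bm a)}{\|\bm a'-\bm a\|}\in[-3\theta,3\theta]
\]
to their value for each $g\in\mathcal T$, and a blank adds nothing. The mean addition is exactly $\int g\dd(Q'-Q)$.

Let $\Delta_g$ be the accumulated error for $g$, which is zero at the start of the chain, and fix $\lambda>0$. By Hoeffding's lemma, the random symbol multiplies $\sum_ge^{\lambda\Delta_g}$ by at most $e^{9\lambda^2\theta^2/2}$ in expectation. Node $i$ broadcasts the first symbol that does at least this well. This takes $O(\log(1/\epsilon))$ bits and involves neither coins nor received messages. With $\lambda^2=2\ell/(27T\theta^2)$, throughout the chain,
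\[
\max_g|\Delta_g|\le\frac\ell\lambda+\frac{27}2T\lambda\theta^2=\theta\sqrt{54T\ell}\le\sqrt{108}\,\sigma<11\sigma .
\]
The $\theta$-net and the drift since the last mark each add at most $\theta\le\sigma$. This gives the required accuracy $13\sigma$.

\emph{Cost.} We have $T=O(s^2\ell/\epsilon^2)=O(s^{-r}\log(1/\epsilon))$, so a block costs $O(s^{-r}\log^2(1/\epsilon))$ bits. Each node starts at most $1+V_K/s$ blocks, and $s^{-r-1}=\epsilon^{-\beta_r}$.
\end{proof}

\section{Conclusions}

A network can follow the optimizer of a stochastic program with arbitrary, privately known, drifting distributions at a bit rate proportional to $1/\epsilon$, up to logarithms. For well-conditioned costs the optimal dependence on the dimensions is $q+\sqrt{qd}$. Feedback from the users of a distribution to its owner, as advocated in~\cite{SKL}, is necessary for this rate, and so is a small probability of failure. Without either, the optimal exponent is $(2r+2)/(r+2)$.

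Several points remain open. We have not determined the optimal dependence on $\kappa$ in Theorem~\ref{upper}, on $d$ in Theorem~\ref{convex}, or on the topology when $q>d$. Our policies assume a common cost model, with private information entering through the laws, so they do not cover private costs that have no finite parametrization. Finally, it would be useful to know which rates survive when each time step allows only one exchange over unreliable links.

\end{document}
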